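\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,xcolor,tikz-cd}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\F}{\mathcal F}
\renewcommand{\L}{\mathcal L}
\newcommand{\K}{\mathcal K}
\newcommand{\Cat}{\mathsf C}
\newcommand{\Euc}{\mathsf{Euc}}
\newcommand{\Jet}{\mathsf{Jet}}
\newcommand{\Germ}{\mathsf{Germ}}
\newcommand{\R}{\mathbb R}
\newcommand{\Rplus}{{\mathbb R_{\geq0}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\maps}{\colon}
\newcommand{\vel}{\operatorname{vel}}
\newcommand{\dimP}{\dim_{\mathrm P}}
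\newcommand{\define}[1]{{\bf\boldmath #1}}
\newcommand{\exmath}[1]{\tag*{\textcolor{gray}{$#1$}}}

\title{Jets and germs in categorical Lyapunov stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ames, Mattenet and Moeller prove a converse Lyapunov theorem for coalgebras of an endofunctor $\F$. We ask how much of a curve $\F$ must see for such a theorem to apply to differential equations. We consider pointwise ordered settings that contain the Euclidean spaces with their usual points and smooth maps. If $\F$ sees only Taylor series, a stable planar cubic system has no Lyapunov morphism, whatever the category and the measurement object. With germs of curves, the converse theorem applies to every forward complete smooth system. For real-valued, lower semicontinuous, rescalable measurements, the orders in between form a strict hierarchy, witnessed by polynomial systems on $\R^3$. For such measurements, and for scalar systems that do not point outward near infinity, we determine exactly when $k$ derivatives suffice. The threshold is packing dimension $1/(k+1)$.
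\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Stability of an equilibrium concerns the whole future of every nearby trajectory. Lyapunov's method certifies it with one derivative: it is enough to find a positive definite function $V$ with $\frac{\partial V}{\partial x}f(x)\leq0$. Ames, Mattenet and Moeller \cite{CLT2}, building on \cite{CLT1}, show that this argument works for a coalgebra $f_E\maps E\to\F E$ of an endofunctor $\F$. The function $V$ becomes a morphism to a measurement object $R$, and the inequality becomes a lax commuting square.
\[
\begin{tikzcd}
E \arrow[r,"V"] \arrow[d,"f_E"'] & R \arrow[d,"0_R"] \arrow[dl,Rightarrow]\\
\F E \arrow[r,"\F V"'] & \F R
\end{tikzcd}
\exmath{\frac{\partial V}{\partial x}f(x)\leq0}
\]
They also prove a converse. In a \emph{converse setting} where $R$ has suitable suprema, every stable equilibrium of a complete system has such a morphism \cite[Theorem 7.7]{CLT2}.

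The motivating choice of $\F$ is the tangent bundle functor, which is also used in later categorical work \cite{CM,MA}. On manifolds it cannot satisfy the converse, because a stable equilibrium need not have even a continuous time-independent Lyapunov function \cite{AS,BRbook}. The categorical framework suggests a remedy: keep the derivative, but enlarge the category or the object $R$. One might admit discontinuous morphisms, or take values in a lattice or a non-Archimedean order. This paper studies how far that remedy goes.

We work with \define{smooth settings}. These contain the Euclidean spaces with their usual points and smooth maps, their clock is time-invariant, and their orders are pointwise and respected by velocities of curves (Definition \ref{def:smooth}). Such a setting has \define{order at most $k$}, where $1\leq k\leq\infty$, if the velocity of a smooth change of time depends only on its $k$-jet. The tangent bundle has order $1$.

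\begin{thm*}[Jets and germs, cf.\ Theorems \ref{thm:cubic} and \ref{thm:germ}]
The origin is a stable equilibrium of
\[
\dot x=y^2(x-y),\qquad \dot y=y^2(x+y),
\]
but it has no Lyapunov morphism in any smooth setting of order at most $\infty$. On the other hand, germs of curves give a smooth setting that satisfies all hypotheses of the converse theorem, and in which every forward complete smooth vector field is a complete system.
\end{thm*}

The first statement assumes no regularity of $V$ and no arithmetic on $R$. Its source is that functoriality of $\F$ is an exact chain rule, valid for every morphism.

We next ask what each further derivative achieves. Call a smooth setting \define{real} if its measurements are real numbers, can be rescaled, and are lower semicontinuous along smooth curves, and its distance is Euclidean or squared Euclidean. The \define{Lyapunov order} of a vector field is the least $k$, if there is one, for which the origin has a Lyapunov morphism in some real setting of order at most $k$.

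\begin{thm*}[Strict hierarchy, cf.\ Theorem \ref{thm:poly}]
Let $m\geq1$ and $n=2m+1$. The system
\[
\dot x=-2nxy^{n-1},\qquad \dot y=x-y^n,\qquad \dot z=y^{n+1}
\]
has Lyapunov order exactly $m$.
\end{thm*}

On the line we give a necessary and sufficient condition in terms of measures (Theorem \ref{thm:scalar}). It has the following consequence.

\begin{thm*}[Dimension threshold, cf.\ Corollary \ref{cor:dim}]
Let $f\maps\R\to\R$ be smooth, with $f(0)=0$ and $xf(x)\leq0$ for large $|x|$. Let $\delta(\varepsilon)$ be the smaller of the packing dimensions of the parts of $\{x\mid xf(x)\leq0\}$ in $(-\varepsilon,0)$ and in $(0,\varepsilon)$.
\begin{enumerate}
\item For finite $k$, the Lyapunov order is at most $k$ if $\delta(\varepsilon)>1/(k+1)$ for all $\varepsilon>0$, and is not if $\delta(\varepsilon)<1/(k+1)$ for some $\varepsilon>0$.
\item It is at most $\infty$ if and only if $\delta(\varepsilon)>0$ for all $\varepsilon>0$.
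\end{enumerate}
\end{thm*}

In both theorems the lower bounds hold in every real setting of the given order. The upper bounds are attained in one explicit converse setting $\Jet_k$.

The closest earlier results fix a class of real functions and ask whether it contains a Lyapunov function. Auslander and Seibert \cite{AS} characterize the existence of a continuous one by prolongations, and the chain of orbits in our cubic example is an obstruction of their kind. Bacciotti and Rosier \cite{BR,BRbook} separate regularity classes such as continuous, Lipschitz and $C^r$. Cantor sets of equilibria are a familiar source of such examples. Our lower bounds range over categories, functors and measurement objects, so the restrictions on $V$ have to be derived from the axioms. The germ setting puts the classical theory of semicontinuous Lyapunov functions \cite{Yorke} into the form required by \cite{CLT2}, which gives no example of a converse setting. Our lower bounds do not address settings whose orders are not pointwise.

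\subsection{Overview of the paper}
Section \ref{sec:review} recalls what we need from \cite{CLT1,CLT2}. Section \ref{sec:smooth} introduces smooth settings and proves the two lemmas behind all the lower bounds. Section \ref{sec:failure} shows that the converse theorem fails for jets. Section \ref{sec:models} constructs the jet and germ settings. Sections \ref{sec:poly} and \ref{sec:scalar} compute Lyapunov orders of polynomial and scalar systems.

\section{Reviewing Converse Settings}
\label{sec:review}

An object $R$ of a category $\Cat$ is \define{posetal} if the sets $\Cat(A,R)$ carry partial orders preserved by precomposition. The order is \define{induced pointwise} if $u\leq v$ whenever $ua\leq va$ for all points $a\maps1\to A$. An \define{$\F$-system} is a coalgebra $X\to\F X$, and a map of systems is a coalgebra morphism.

\begin{defn}
A \define{setting for dynamic stability} has a category $\Cat$ with finite products, a monoid $T$, a posetal object $R$ with a point $0$, and an object $E$ with a distance $d\maps E\times E\to R$. Here $d\geq0$, and the equalizer of $d$ and $0$ is the diagonal. It also has an endofunctor $\F$ with $\F R$ posetal, and systems $1_T\maps T\to\F T$ and $\sigma\maps R\to\F R$, subject to:
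\begin{itemize}
\item[\textbf{D4:}] (comparison lemma) if $\gamma\maps T\to R$ satisfies $\F\gamma\circ1_T\leq\sigma\circ\gamma$, then $\gamma$ is bounded above by the constant $\gamma(0)$.
\end{itemize}
\end{defn}

Given natural maps $\psi\maps\F A\times\F B\to\F(A\times B)$ and $0_A\maps A\to\F A$, put $\L_A=\psi\circ(1_T\times0_A)$. A system $f_X$ on $X$ is \define{$T$-complete} if every $g\maps A\to X$ is the value at time $0$ of a unique map of systems $\L_A\to f_X$. Taking $g=\id$ gives its solution flow. The unit clock $1_T$ is \define{compatible} if it is $T$-complete.

\begin{defn}
A \define{converse setting} is a setting for dynamic stability with such $\psi$ and $0$, in which $\sigma=0_R$ and:
\begin{itemize}
\item[\textbf{D4':}] (generalized comparison lemma) if $\gamma\maps T\times A\to R$ satisfies $\F\gamma\circ\L_A\leq0_R\circ\gamma$, then $\gamma\leq\gamma(0,-)\circ\pi_A$
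\item[\textbf{D5--7:}] (monoidality) $(\F,\psi,0_1)$ is lax monoidal and $\psi\circ(0_A\times0_B)=0_{A\times B}$
\item[\textbf{D8:}] (unitary) $0_1$ is $T$-complete
\item[\textbf{D9:}] (order-preserving) $u\leq v\maps A\to R$ implies $\F u\leq\F v$.
\end{itemize}
\end{defn}

A \define{class $\K$ morphism} is an automorphism of $R$ that fixes $0$ and, together with its inverse, preserves order. Let $x^*$ be an equilibrium of a flow $\phi\maps T\times E\to E$, and write $\|x\|=d(x,x^*)$. We write inequalities of morphisms with variables. The point $x^*$ is \define{stable} if $\|\phi(t,x)\|\leq\alpha(\|x\|)$ for some $\alpha$ of class $\K$. A \define{Lyapunov morphism} is a morphism $V\maps E\to R$ with
\[
\underline\alpha(\|x\|)\leq V(x)\leq\overline\alpha(\|x\|),\qquad V(\phi(t,x))\leq V(x)
\]
for some $\underline\alpha,\overline\alpha$ of class $\K$. The first condition is \define{positive definiteness}. It implies that $V\geq0$ and that $V$ vanishes at $x^*$ and at no other point \cite[Lemma 3]{CLT1}.

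The object $R$ has \define{local suprema} if every $u\maps A\times B\to R$ that is bounded above by a morphism from $B$ has a least such bound $\sup_Au\maps B\to R$. They \define{commute with whiskering} if $(\sup_Au)\circ b=\sup_A(u\circ(\id\times b))$ for all $b\maps B'\to B$.

\begin{thm}[{\cite[Theorem 5.10, Lemma 7.6, Theorem 7.7]{CLT2}}]
\label{thm:source}
Let $f_E$ be a $T$-complete system with equilibrium $x^*$ in a converse setting. A positive definite $V$ is a Lyapunov morphism for its solution flow if and only if $\F V\circ f_E\leq0_R\circ V$. If $R$ has local suprema commuting with whiskering and $x^*$ is stable, such a $V$ exists.
\end{thm}

We can therefore work throughout with Lyapunov morphisms for flows.

\section{Smooth Settings for Dynamic Stability}
\label{sec:smooth}

Let $\Euc$ be the category of the spaces $\R_{\geq0}^p\times\R^q$ and $C^\infty$ maps.

\begin{defn}
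\label{def:smooth}
A \define{smooth setting} on $\R^N$, $N\geq1$, is a setting for dynamic stability in which $\sigma$ is the component $0_R$ of a natural transformation $0\maps\id\Rightarrow\F$, together with a functor $J\maps\Euc\to\Cat$, such that:
\begin{itemize}
\item[\textbf{J1:}] (calculus) $J$ preserves finite products and induces bijections $M\to\Cat(1,JM)$, the monoid $T$ is $J(\Rplus,+)$, and $E=J\R^N$
\item[\textbf{J2:}] (clock) the translations of $T$ are maps of systems $1_T\to1_T$, and $T\to1$ is a map of systems $1_T\to0_1$
\item[\textbf{J3:}] (points) the orders on $R$ and $\F R$ are induced pointwise
\item[\textbf{J4:}] (monotonicity) $\gamma\leq\delta\maps T\to R$ implies $\F\gamma\circ1_T\leq\F\delta\circ1_T$.
\end{itemize}
\end{defn}

We omit $J$ from the notation. The flow of a forward complete smooth vector field on $\R^N$ is then a flow on $E$. The equilibrium of interest is always the origin.

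\begin{rmk}
In a converse setting where addition is a map of systems $\L_T\to1_T$, as in \cite[Remark 6.7]{CLT2}, Axioms \textbf{J2} and \textbf{J4} are automatic. Indeed $\L_1\cong1_T$, so a translation is a composite $\L_1\to\L_T\to1_T$, and \textbf{D8} supplies the map $\L_1\to0_1$. Axiom \textbf{J4} follows from \textbf{D9}.
\end{rmk}

The \define{velocity} of $\gamma\maps T\to X$ is the point
\[
\vel\gamma\coloneqq\left[1\xrightarrow{0}T\xrightarrow{1_T}\F T\xrightarrow{\F\gamma}\F X\right].
\exmath{\dot\gamma(0)}
\]
By \textbf{J2}, the value of $\F\gamma\circ1_T$ at time $s$ is $\vel\gamma(s+\cdot)$, and the constant curve at $x$ has velocity $0_X(x)$.

\begin{defn}
Let $k\in\{1,2,\dots,\infty\}$. A smooth setting has \define{order at most $k$} if smooth maps $r,\tilde r\maps\Rplus\to\Rplus$ with the same $k$-jet at $0$ have the same velocity.
\end{defn}

By functoriality, $\vel(\gamma\circ r)=\vel(\gamma\circ\tilde r)$ then holds for \emph{every} morphism $\gamma$ out of $T$.

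\begin{defn}
A smooth setting is \define{real} if:
\begin{itemize}
\item[\textbf{R1:}] (values) the pointed poset $\Cat(1,R)$ is $(\Rplus,0)$, and on points $d$ is the Euclidean distance or its square
\item[\textbf{R2:}] (rescaling) for each $\lambda>0$, some morphism $R\to R$ induces $y\mapsto\lambda y$
\item[\textbf{R3:}] (semicontinuity) every morphism $T\to R$ induces a lower semicontinuous function.
\end{itemize}
A forward complete smooth vector field vanishing at the origin has \define{Lyapunov order at most $k$} if it has a Lyapunov morphism in some real setting of order at most $k$.
\end{defn}

In a real setting, class $\K$ morphisms induce increasing homeomorphisms of $\Rplus$. The rescalings are of class $\K$, since by \textbf{J3} morphisms into $R$ are determined and ordered by their values on points.

\begin{example}[Tangent bundle]
Take $\Cat=\Euc$ with the tangent bundle functor, $R=\Rplus$, the lexicographic order on its tangent bundle, and the squared distance. This version of \cite[Example 4.6]{CLT2} is a real setting of order at most $1$.
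\end{example}

Say that $\gamma\maps T\to R$ \define{descends at $s$} if $\vel\gamma(s+\cdot)\leq0_R(\gamma(s))$.

\begin{lem}
\label{lem:descend}
Let $\gamma,\delta\maps T\to R$ be morphisms in a smooth setting of order at most $k$.
\begin{enumerate}
\item If $\gamma$ descends at every $s\geq0$, then $\gamma$ is nonincreasing on points.
\item Let $r\maps\Rplus\to\Rplus$ be smooth with constant $k$-jet at $0$. If $\gamma(t)\leq\delta(r(t))$ for all small $t$, with equality at $t=0$, then $\gamma$ descends at $0$.
\item If $\gamma(s+t)\leq\gamma(s)$ for all small $t\geq0$, then $\gamma$ descends at $s$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) By \textbf{J1} and \textbf{J3}, each translate $\gamma(s+\cdot)$ satisfies the hypothesis of \textbf{D4}. Hence $\gamma(s+t)\leq\gamma(s)$.

(2) Suppose the inequality holds on $[0,\varepsilon]$. Choose a smooth $\rho\maps\Rplus\to[0,\varepsilon]$ equal to the identity near $0$. Then $\gamma\circ\rho\leq\delta\circ r\circ\rho$ by \textbf{J3}. The map $\rho$ has the $k$-jet of the identity, and $r\circ\rho$ has that of a constant. So \textbf{J4} gives
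\[
\vel\gamma=\vel(\gamma\circ\rho)\leq\vel(\delta\circ r\circ\rho)=0_R(\delta(r(0)))=0_R(\gamma(0)).
\]

(3) Apply (2) to $\gamma(s+\cdot)$, with $\delta$ and $r$ constant.
\end{proof}

The next lemma says that a morphism cannot jump upward at the end of an interval of decrease. The idea is to pass the endpoint so slowly that $\F$ detects no motion.

\begin{lem}[No jumps]
\label{lem:jump}
In a smooth setting of order at most $\infty$, a morphism $\gamma\maps T\to R$ that is nonincreasing on $(a,b)$ is nonincreasing on $[a,b]$.
\end{lem}
\begin{proof}
Choose a smooth nondecreasing $r\maps\Rplus\to[a,b]$ that has the $\infty$-jet of the constant $a$ at $0$, maps $(0,1)$ into $(a,b)$, and equals $b$ on $[1,\infty)$. By Lemma \ref{lem:descend}(2), $\gamma\circ r$ descends at $0$. By Lemma \ref{lem:descend}(3), it descends at every $s>0$. Thus $\gamma\circ r$ is nonincreasing, and $r$ maps onto $[a,b]$.
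\end{proof}

In real settings there is a quantitative version.

\begin{lem}[No cusps]
\label{lem:cusp}
In a real setting of order at most $k$, let $\gamma\maps T\to R$ have $\gamma(0)>0$. If $r\maps\Rplus\to\Rplus$ is smooth with zero $k$-jet at $0$, then
\[
\liminf_{t\downarrow0}\frac{\gamma(r(t))-\gamma(0)}{t}\leq0.
\]
\end{lem}
\begin{proof}
Otherwise there is $\lambda>0$ such that $\eta(t)\coloneqq\gamma(0)e^{\lambda t}\leq\gamma(r(t))$ for small $t$. By \textbf{R1}, $\eta$ is the norm of a smooth curve in $E$, and so is a morphism. For every $s\geq0$ and small $t$,
\[
\eta(s+t)=e^{\lambda s}\eta(t)\leq(e^{\lambda s}\gamma)(r(t)),
\]
with equality at $t=0$. Since $e^{\lambda s}\gamma$ is a morphism by \textbf{R2}, Lemma \ref{lem:descend}(2) shows that $\eta$ descends at $s$. Then $\eta$ is nonincreasing, which is false.
\end{proof}

We will also use a standard fact about real functions.

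\begin{lem}
\label{lem:dini}
If $g\maps[a,b]\to\R$ is lower semicontinuous and $g(a)<g(b)$, there are $z\in[a,b)$ and $c>0$ with $g(x)\geq g(z)+c(x-z)$ for all $x\in[z,b]$.
\end{lem}
\begin{proof}
Take $c>0$ with $c(b-a)<g(b)-g(a)$, and let $z$ minimize $g(x)-cx$. The value at $b$ exceeds that at $a$, so $z\neq b$.
\end{proof}

\section{Failure of the Converse Theorem for Jets}
\label{sec:failure}

We first show that the suprema required in Theorem \ref{thm:source} are unavailable.

\begin{thm}
\label{thm:sup}
Consider a smooth setting of order at most $\infty$. Suppose that the norm is bounded above by a point of $R$ on the segment from the origin to some $v\neq0$. Then $R$ does not have local suprema commuting with whiskering.
\end{thm}
\begin{proof}
Suppose it does. The morphism $T\times T\to R$ given by $(a,t)\mapsto\|\sin^2(at)v\|$ is bounded above, so it has a supremum $H\maps T\to R$ over $a$. By whiskering and \textbf{J3}, $H(t)$ is the least upper bound of the points $\|\sin^2(at)v\|$, $a\geq0$. Thus $H(0)=0$, while $H$ is constant on $(0,\infty)$ with value at least $\|v\|$. Lemma \ref{lem:jump} gives $0\leq\|v\|\leq H(1)\leq0$, contradicting $v\neq0$.
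\end{proof}

This leaves room for a proof of the converse without suprema. The next theorem rules that out.

\begin{thm}
\label{thm:cubic}
The system
\[
\dot x=y^2(x-y),\qquad\dot y=y^2(x+y)
\]
is forward complete and satisfies $|\phi(t,p)|\leq e^\pi|p|$ for all $t\geq0$. In particular, the origin is stable classically and in every real setting on $\R^2$. It has no Lyapunov morphism in any smooth setting of order at most $\infty$ on $\R^2$.
\end{thm}
\begin{proof}
In polar coordinates $(\rho,\theta)$ the system is $\dot\rho=\rho y^2$, $\dot\theta=y^2$. The $x$-axis consists of equilibria. Every other orbit is an arc $j\pi<\theta<(j+1)\pi$ of a spiral $\rho=Ce^\theta$, traversed with $\theta$ increasing. This gives the bound, and hence forward completeness.

Suppose $V$ is a Lyapunov morphism. The curve
\[
c(t)=e^{-1/t}\bigl(\cos(1/t),-\sin(1/t)\bigr),\qquad c(0)=0,
\]
is smooth on $\Rplus$ and follows the spiral $\rho=e^\theta$ outward. Put $t_j=1/(j\pi)$ for $j\geq1$. On $(t_{j+1},t_j)$ the curve runs forward along a single orbit, so $V\circ c$ is nonincreasing there. By Lemma \ref{lem:jump} it is nonincreasing on each $[t_{j+1},t_j]$, and so on $(0,t_1]$. A second application of the lemma gives
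\[
0\leq V(c(t_1))\leq V(c(0))=0.
\]
Since $c(t_1)\neq0$, this contradicts positive definiteness.
\end{proof}

A linear spiral multiplied by $y$, with the same half-turn estimate, is used in \cite{ZZG} to exclude polynomial Lyapunov functions.

\section{Settings of Jets and Germs}
\label{sec:models}

We now construct the settings for the upper bounds. As with Fr\"olicher spaces \cite{FK}, an object is described by its curves. We also record which curves are tangent.

\begin{defn}
A \define{curve space} is a set $X$ together with a set of maps $\Rplus\to X$, called curves, and an equivalence relation on curves, called tangency. Constant maps must be curves, and tangent curves must agree at $0$. A morphism is a function preserving curves and tangency.
\end{defn}

Curve spaces have finite products, with curves and tangency defined componentwise. Let $\F X$ be the set of tangency classes $[\gamma]$ of curves in $X$. Declare every map $\Rplus\to\F X$ to be a curve, and two such maps to be tangent when they agree at $0$. Then every function from a curve space to $\F X$ is a morphism.

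Fix $k\in\{1,2,\dots,\infty\}$. For $M\in\Euc$, let $JM$ be $M$ with its smooth curves, tangent when they have the same $k$-jet at $0$. Set $T=J\Rplus$ and
\begin{equation}
\label{eq:structure}
\begin{aligned}
\F u[\gamma]&=[u\circ\gamma], &\qquad \psi([\gamma],[\delta])&=[(\gamma,\delta)],\\
0_X(x)&=[s\mapsto x], & 1_T(t)&=[s\mapsto t+s].
\end{aligned}
\end{equation}
For a continuous $\gamma\maps\Rplus\to\Rplus$ define $\partial\gamma\in[0,\infty]$ by
\[
\partial\gamma=
\begin{cases}
\displaystyle\max\Bigl(0,\ \liminf_{t\downarrow0}\frac{\gamma(t)-\gamma(0)}t\Bigr)&\text{if }\gamma(0)>0,\\
0&\text{if }\gamma(0)=0.
\end{cases}
\]
Let $R$ be $\Rplus$ with its continuous curves, tangent when the pairs $(\gamma(0),\partial\gamma)$ agree. Order $R$ as usual, order $\F R$ lexicographically by these pairs, and order morphisms pointwise. Take $E=J\R^N$ with the Euclidean distance. We denote these data by $\Jet_k$.

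By a \define{continuous Lyapunov function} we mean a continuous proper function $\R^N\to\Rplus$ that vanishes exactly at the origin and is nonincreasing along orbits.

\begin{thm}
\label{thm:jet}
The data $\Jet_k$ form a converse setting with compatible unit clock, and a real setting of order at most $k$. Moreover:
\begin{enumerate}
\item A forward complete smooth vector field with flow $\phi$ defines a $T$-complete system $f_E(x)=[\phi(\cdot,x)]$, whose solution flow is $\phi$.
\item A continuous Lyapunov function $V$ is a Lyapunov morphism provided that $\partial(V\circ c)$ depends only on the $k$-jet at $0$ of the smooth curve $c$.
\item That condition holds if $V$ is locally H\"older with an exponent $a>1/(k+1)$, where $1/\infty=0$.
\end{enumerate}
\end{thm}
\begin{proof}
A continuous function $u\maps M\to\Rplus$ is a morphism $JM\to R$ exactly when $\partial(u\circ c)$ depends only on the $k$-jet of $c$. If $u$ is locally H\"older with exponent $a>1/(k+1)$ and $c,\tilde c$ have the same $k$-jet, then $u(c(t))-u(\tilde c(t))=o(t)$. This proves (3) and shows that $d$ is a morphism. Its equalizer with $0$ is the diagonal, since $d(u,v)=0$ forces $u=v$.

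Naturality of $\psi$ and $0$, and Axioms \textbf{D5--7} and \textbf{J2}, follow from \eqref{eq:structure} by evaluating on representatives. Axiom \textbf{D8} holds because $\F1$ is terminal. For \textbf{D9}, let $u\leq v\maps A\to R$ and let $\gamma$ be a curve in $A$. Either $u(\gamma(0))<v(\gamma(0))$, or these values agree and $\partial(u\circ\gamma)\leq\partial(v\circ\gamma)$. In both cases $\F u[\gamma]\leq\F v[\gamma]$.

For \textbf{D4'}, note that $\L_A(t,a)=[s\mapsto(t+s,a)]$. The hypothesis says that each continuous function $g=\gamma(\cdot,a)$ has $\partial g(t+\cdot)=0$ for all $t$. If $g(b)>g(0)$, continuity gives an interval $[b',b]$ on which $g>0$ and with $g(b')<g(b)$. Lemma \ref{lem:dini} then gives $z$ with $\partial g(z+\cdot)>0$, a contradiction. The case $A=1$ is \textbf{D4}.

Let $\alpha$ be an increasing homeomorphism of $\Rplus$ that restricts to a $C^1$ diffeomorphism of $(0,\infty)$. Then $\partial(\alpha\circ\gamma)=\alpha'(\gamma(0))\,\partial\gamma$ whenever $\gamma(0)>0$. So $\alpha$ and its inverse are morphisms, and $\alpha$ is of class $\K$. This gives \textbf{R2}. Axioms \textbf{J1}, \textbf{J3}, \textbf{R1}, \textbf{R3} and the bound on the order hold by construction, and \textbf{J4} follows from \textbf{D9}.

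For (1), let $g\maps A\to E$. Then $(t,a)\mapsto\phi(t,g(a))$ is a map of systems $\L_A\to f_E$ with initial value $g$. Any other such map restricts, for each $a$, to a smooth curve whose $1$-jets satisfy the differential equation. So it agrees with the first. The same argument applies to $\dot t=1$ on $T$, so the unit clock is compatible.

For (2), only positive definiteness remains. There are increasing homeomorphisms $\beta_1,\beta_2$ of $\Rplus$ with $\beta_1(|x|)\leq V(x)\leq\beta_2(|x|)$ \cite[Lemma 4.3]{Khalil}. The functions
\[
\underline\alpha(y)=\int_{y/2}^y\beta_1(u)\frac{du}u\leq\beta_1(y),\qquad
\overline\alpha(y)=\int_y^{3y}\beta_2(u)\frac{du}u\geq\beta_2(y)
\]
extend to homeomorphisms of $\Rplus$ and have positive continuous derivatives on $(0,\infty)$. Hence they are class $\K$ morphisms.
\end{proof}

For the setting $\Germ$, take the category of topological spaces, with $J$ the forgetful functor. Let $\F X$ be the set of germs at $0$ of continuous maps $\Rplus\to X$, with the indiscrete topology, and use \eqref{eq:structure} again. Let $R$ be $\Rplus$ with the topology generated by the rays $(y,\infty)$. Morphisms into $R$ are then the nonnegative lower semicontinuous functions. In $\F R$ put $[\gamma]\leq[\delta]$ if $\gamma\leq\delta$ near $0$. Order morphisms pointwise, and use the Euclidean distance on $E=\R^N$.

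\begin{thm}
\label{thm:germ}
The data $\Germ$ form a real setting and a converse setting with compatible unit clock, in which $R$ has local suprema commuting with whiskering. Its class $\K$ morphisms are the increasing homeomorphisms of $\Rplus$. Every forward complete smooth vector field defines a $T$-complete system $f_E(x)=[\phi(\cdot,x)]$, so Theorem \ref{thm:source} applies to all of them.
\end{thm}
\begin{proof}
Every function into $\F X$ is continuous, so \textbf{D5--8}, \textbf{J2} and the distance axiom are checked as before. Axioms \textbf{D9}, \textbf{J1}, \textbf{J3}, \textbf{J4}, \textbf{R1--3} and the description of class $\K$ are immediate.

The hypothesis of \textbf{D4'} says that each lower semicontinuous function $g=\gamma(\cdot,a)$ satisfies $g(t+s)\leq g(t)$ for every $t$ and all sufficiently small $s\geq0$. By Lemma \ref{lem:dini}, $g$ is nonincreasing.

If $u\maps A\times B\to R$ is bounded above by a morphism from $B$, its pointwise supremum over $A$ is finite and lower semicontinuous. It is therefore a local supremum, and pointwise suprema commute with whiskering.

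Solutions exist as in Theorem \ref{thm:jet}(1). For uniqueness, let $c$ be a continuous curve with $c(t+s)=\phi(s,c(t))$ for each $t$ and all sufficiently small $s\geq0$. The set of $t$ such that $c=\phi(\cdot,c(0))$ on $[0,t]$ is a closed interval containing $0$ with no largest element. So it is all of $\Rplus$. The same argument applies to the unit clock.
\end{proof}

\begin{rmk}
After \cite[Definition 6.8]{CLT2} it is left open whether a compatible unit clock forces solutions of $\L_X$ to be unique. It does not. In $\Jet_k$ take $X=\F T$. Every map $x\maps\Rplus\to X$ is a curve tangent to a constant, so $t\mapsto(t,x(t))$ solves $\L_X$ for every function $x$.
\end{rmk}

\section{Lyapunov Order of Polynomial Systems}
\label{sec:poly}

The systems in this section have a line of equilibria. A perturbation of size $s$ off the line causes a drift of size $s^{2/n}$ along it, and this forces a cusp in every Lyapunov morphism of a real setting of finite order.

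\begin{thm}
\label{thm:poly}
Let $m\geq1$ and $n=2m+1$. The system
\[
\dot x=-2nxy^{n-1},\qquad\dot y=x-y^n,\qquad\dot z=y^{n+1}
\]
is forward complete and has a Lyapunov morphism in $\Jet_m$. If $m\geq2$, it has none in any real setting of order at most $m-1$.
\end{thm}
\begin{proof}
\emph{Upper bound.} Put $w=y^n$ and $Q=x^2+w^2$. Since $n-1$ is even,
\[
\dot Q=ny^{n-1}(-4x^2+2xw-2w^2)\leq-ny^{n-1}Q.
\]
The set $Q=0$ is the $z$-axis, which consists of equilibria. Along every other orbit $Q>0$, and
\[
\frac d{dt}Q^{1/n}\leq-y^{n-1}Q^{1/n}\leq-y^{n+1}=-|\dot z|.
\]
Thus $|z|+Q^{1/n}$ is a continuous Lyapunov function, and the system is forward complete. Since $Q^{1/n}=|(x,y^n)|^{2/n}$, this function is locally H\"older with exponent $2/(2m+1)>1/(m+1)$. Theorem \ref{thm:jet} applies.

\emph{The drift.} Consider the orbit of $(s,0,z_0)$ with $s>0$, and put $v(t)=\exp(-\int_0^ty^{n-1})$. Then $x=sv^{2n}$, and
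\[
\frac d{dt}\frac w{v^n}=\frac{ny^{n-1}x}{v^n}=-s\frac d{dt}v^n,
\]
so $w=sv^n(1-v^n)$. Also $\dot z=-y^2\dot v/v$. The orbit is therefore $p(v(t))$, where
\[
p(v)=\Bigl(sv^{2n},\ \ s^{1/n}v(1-v^n)^{1/n},\ \ z_0+s^{2/n}\int_v^1u(1-u^n)^{2/n}\,du\Bigr).
\]
The function $v$ is nonincreasing, and $v(t)<1$ for $t>0$ because $\dot y(0)>0$. It tends to $0$: otherwise $y$ would have a positive limit, and the integral defining $v$ would diverge. The map $p$ is smooth on $(-1,1)$, and
\[
p(0)=(0,0,z_0+\kappa s^{2/n}),\qquad\kappa\coloneqq\int_0^1u(1-u^n)^{2/n}\,du>0.
\]

\emph{Lower bound.} Let $V$ be a Lyapunov morphism in a real setting of order at most $m-1$. The smooth curve $t\mapsto p(\frac12\cos t)$ runs forward along the orbit for $0\leq t<\pi/2$, and reaches $p(0)$ at $t=\pi/2$. By Lemma \ref{lem:jump}, $V(p(0))\leq V(p(\frac12))\leq V(p(1))$. Writing $g(z)=V(0,0,z)$, we have shown
\begin{equation}
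\label{eq:drift}
V(s,0,z_0)\geq g(z_0+\kappa s^{2/n})\qquad(s>0,\ z_0\geq0).
\end{equation}
On $(0,\infty)$ the function $g$ is lower semicontinuous by \textbf{R3}, and is positive and unbounded by positive definiteness. Lemma \ref{lem:dini} gives $z_0\geq1$ and $c>0$ with $g(z_0+h)\geq g(z_0)+ch$ for small $h\geq0$. For the morphism $\gamma(s)=V(s,0,z_0)$, inequality \eqref{eq:drift} yields
\[
\gamma(t^m)\geq\gamma(0)+c\kappa\,t^{2m/(2m+1)}
\]
for small $t$. But $\gamma(0)>0$ and $t^m$ has zero $(m-1)$-jet. This contradicts Lemma \ref{lem:cusp}.
\end{proof}

\begin{rmk}
For a continuous Lyapunov function, \eqref{eq:drift} follows by continuity, and the same argument gives $V(s,0,z_0)-V(0,0,z_0)\geq c\kappa s^{2/n}$ for small $s$. So $2/n$ is exactly the best local H\"older exponent of a Lyapunov function for this polynomial system.
\end{rmk}

\section{Lyapunov Order of Scalar Systems}
\label{sec:scalar}

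Throughout this section $f\maps\R\to\R$ is smooth, $f(0)=0$, and $xf(x)\leq0$ for $|x|\geq L$, where $L>0$. Such a field is forward complete. Put
\[
Z_+=\{x>0\mid f(x)\leq0\},\qquad Z_-=\{x>0\mid f(-x)\geq0\}.
\]
A Lyapunov function can grow with $|x|$ only on these sets. The question is whether they are large enough for it to do so without cusps.

\begin{defn}
Let $k\in\{1,2,\dots,\infty\}$. A nonzero finite Borel measure $\mu$ on $\R$ with compact support is \define{$k$-diffuse} if for every $z\in\R$ there is an integer $j$ with $1\leq j\leq k$ and
\begin{equation}
\label{eq:diffuse}
\liminf_{s\downarrow0}\frac{\mu[z,z+s]}{s^{1/(j+1)}}=0.
\end{equation}
\end{defn}

Such a measure has no atoms. For finite $k$ one may always take $j=k$.

\begin{thm}
\label{thm:scalar}
For $f$ as above and $k\in\{1,2,\dots,\infty\}$, the following are equivalent:
\begin{enumerate}
\item $f$ has a Lyapunov morphism in some real setting of order at most $k$.
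\item For every $\varepsilon>0$, each of $Z_+\cap(0,\varepsilon)$ and $Z_-\cap(0,\varepsilon)$ contains the support of a $k$-diffuse measure.
\item $f$ has a Lyapunov morphism in $\Jet_k$.
\end{enumerate}
\end{thm}
\begin{proof}
($1\implies2$) By symmetry we treat only $Z_+$. Let $V$ be a Lyapunov morphism. It is lower semicontinuous on $\Rplus$, and positive definiteness gives $0<p<q<\varepsilon$ with $V(p)<V(q)$. Define
\[
h(x)=\min_{[x,q]}V,\qquad x\in[p,q].
\]
Then $h$ is nondecreasing, $h\leq V$, and $h(p)<h(q)$. Lower semicontinuity of $V$ makes $h$ left continuous.

For $z\in[p,q)$ and smooth $r\maps\Rplus\to\Rplus$ with zero $k$-jet, we claim
\begin{equation}
\label{eq:slow}
\liminf_{t\downarrow0}\frac{h(z+r(t))-h(z)}t=0.
\end{equation}
If $h(z)<V(z)$, the minimum defining $h(z)$ is attained at some $z'>z$, so $h$ is constant on $[z,z']$. If $h(z)=V(z)$, the numerator lies between $0$ and $V(z+r(t))-V(z)$, and Lemma \ref{lem:cusp} applies to $V(z+\cdot)$. This proves the claim.

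Taking $r(t)=e^{-1/t}$ shows that $h$ is right continuous. So there is a nonzero atomless measure $\mu$ on $[p,q]$ with $\mu[x,x']=h(x')-h(x)$. If $f>0$ on $[x,x']\subseteq[p,q]$, then $V$ is nonincreasing on that interval, and $h(x)=h(x')$. Hence the support of $\mu$ lies in $Z_+\cap[p,q]$.

Condition \eqref{eq:diffuse} is trivial for $z\notin[p,q)$, so let $z\in[p,q)$. For finite $k$ it follows from \eqref{eq:slow} with $r(t)=t^{k+1}$. Let $k=\infty$, and suppose that \eqref{eq:diffuse} fails at $z$ for every $j$. Then for each $j$ we have $\mu[z,z+s]\geq s^{1/j}$ for small $s$. So the nondecreasing function
\[
u(t)=\min\{s\geq0\mid\mu[z,z+s]\geq t\}
\]
is defined for small $t$ and is $O(t^j)$ for every $j$. Choose a smooth $\chi\geq0$ supported in $(\frac12,4)$ and equal to $1$ on $[1,2]$. For large $i_0$ put
\[
r(t)=\sum_{i\geq i_0}u(2^{1-i})\chi(2^it).
\]
The coefficients decay faster than every power of $2^{-i}$, so $r$ is smooth with zero $\infty$-jet. Also $r\geq u$ near $0$. Thus $\mu[z,z+r(t)]\geq t$ for small $t$, contradicting \eqref{eq:slow}.

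($2\implies3$) Choose $k$-diffuse probability measures $\mu_i$ supported in $Z_+\cap(0,\varepsilon_i)$, where $\varepsilon_1=L$ and $\varepsilon_{i+1}=\frac12\min\operatorname{supp}\mu_i$. Let $\mu$ be the sum of $\sum_i2^{-i}\mu_i$ and Lebesgue measure on $[L,\infty)$. Near any $z>0$ at most one summand is present, so \eqref{eq:diffuse} holds for $\mu$ at $z$ with some $j\leq k$.

Put $V(x)=\mu[0,x]$ for $x\geq0$, and define $V$ on $x\leq0$ symmetrically using $Z_-$. Then $V$ is continuous and proper, and it vanishes only at $0$. It is nonincreasing along orbits that move inward. It is constant along orbits that move outward, since these lie in $\{xf(x)>0\}$. So $V$ is a continuous Lyapunov function.

It remains to check the condition in Theorem \ref{thm:jet}(2). Let $c,\tilde c$ be smooth curves with the same $k$-jet and initial point $z$. If $z=0$, both values of $\partial$ are $0$ by definition. By symmetry assume $z>0$, so that $V$ is nondecreasing near $z$.

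Suppose the $k$-jet is constant, and let $j\leq k$ be as in \eqref{eq:diffuse}. For some $C>0$ both curves are at most $z+Ct^{j+1}$ for small $t$. Along them $V$ exceeds $V(z)$ by at most $\mu[z,z+Ct^{j+1}]$, so both values of $\partial$ are $0$.

Otherwise both curves have the form $z+bt^i+O(t^{i+1})$ with the same $i$ and $b\neq0$. If $b<0$, both values are again $0$. If $b>0$, then for each $\lambda>1$ we have $\tilde c(t)\leq c(\lambda t)$ for small $t$, whence $\partial(V\circ\tilde c)\leq\lambda\,\partial(V\circ c)$. Letting $\lambda\downarrow1$ and exchanging the curves gives equality.

($3\implies1$) By Theorem \ref{thm:jet}, $\Jet_k$ is a real setting of order at most $k$.
\end{proof}

To pass from measures to dimension we use two standard facts about the packing dimension of a Borel set $A\subseteq\R$ \cite[Chapters 2 and 10]{Falconer}. If $\dimP A<b$, then $A$ is covered by countably many compact sets of upper box dimension less than $b$. If $\dimP A>a$, then some nonzero finite Borel measure $\nu$ concentrated on $A$ satisfies
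\begin{equation}
\label{eq:localdim}
\limsup_{s\downarrow0}\frac{\log\nu[z-s,z+s]}{\log s}>a
\end{equation}
for $\nu$-almost every $z$. We put $\dimP\emptyset=0$.

\begin{lem}
\label{lem:dim}
Let $A\subseteq\R$ be Borel, let $k$ be finite, and put $a=1/(k+1)$.
\begin{enumerate}
\item If $\dimP A>a$, then $A$ contains the support of a $k$-diffuse measure.
\item If $\dimP A<a$ and $\mu$ is a finite atomless measure concentrated on $A$, then $\liminf_{s\downarrow0}\mu[z,z+s]/s^a>0$ for $\mu$-almost every $z$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Restrict $\nu$ to a compact subset of $A$ of positive measure on which \eqref{eq:localdim} holds. The restriction satisfies \eqref{eq:diffuse} with $j=k$ on this set by \eqref{eq:localdim}, and trivially off it.

(2) Fix $b$ with $\dimP A<b<a$. It suffices to prove the assertion for almost every point of a compact set $K$ of upper box dimension less than $b$. For $s=2^{-l}$ let
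\[
B_l=\{z\in K\mid\mu[z,z+s]\leq s^a\}.
\]
This set is compact because $\mu$ has no atoms. For large $l$, at most $s^{-b}$ closed intervals of length $s$ cover $K$. The part of $B_l$ in one of them, if nonempty, lies in $[z,z+s]$, where $z$ is its least point. Hence $\mu(B_l)\leq2^{-l(a-b)}$. By the Borel--Cantelli lemma, almost every $z\in K$ lies in only finitely many $B_l$. At such a point $\mu[z,z+s]\geq(s/2)^a$ for all small $s$.
\end{proof}

\begin{cor}
\label{cor:dim}
For $f$ as above, let $\delta(\varepsilon)=\min_\pm\dimP(Z_\pm\cap(0,\varepsilon))$.
\begin{enumerate}
\item Let $k$ be finite. If $\delta(\varepsilon)>1/(k+1)$ for all $\varepsilon>0$, then $f$ has Lyapunov order at most $k$. If $\delta(\varepsilon)<1/(k+1)$ for some $\varepsilon>0$, it does not.
\item The field $f$ has Lyapunov order at most $\infty$ if and only if $\delta(\varepsilon)>0$ for all $\varepsilon>0$.
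\end{enumerate}
\end{cor}
\begin{proof}
Part (1) follows from Theorem \ref{thm:scalar} and Lemma \ref{lem:dim}. For (2), a Borel set of positive packing dimension contains the support of a $j$-diffuse measure for some finite $j$, and that measure is $\infty$-diffuse. For an atomless measure on a set of packing dimension $0$, Lemma \ref{lem:dim}(2) shows that at almost every point \eqref{eq:diffuse} fails for all $j$. Now apply Theorem \ref{thm:scalar}.
\end{proof}

At dimension exactly $1/(k+1)$ the corollary makes no claim, and one has to use the measure criterion of Theorem \ref{thm:scalar}.

\begin{example}[Cantor sets of equilibria]
Choose Cantor sets $K_i\subset[2^{-2i-1},2^{-2i}]$ for $i\geq1$, and a smooth $f\geq0$ whose zero set is $(-\infty,0]\cup\bigcup_iK_i\cup[1,\infty)$. Atomless measures on the $K_i$ give a continuous Lyapunov function, as in the proof of Theorem \ref{thm:scalar}. So the origin is always stable, but the Lyapunov order depends on the $K_i$.
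\begin{itemize}
\item If they are copies of the middle-thirds set, of dimension $\log2/\log3>\frac12$, the Lyapunov order is $1$.
\item If they all have the same packing dimension, lying strictly between $1/(k+1)$ and $1/k$, it is exactly $k$.
\item If their packing dimensions are positive and tend to $0$, it is exactly $\infty$. Full Taylor series certify stability, and no finite jet does.
\item If they have packing dimension $0$, no real setting of order at most $\infty$ has a Lyapunov morphism, although $\Germ$ has a continuous one.
\end{itemize}
\end{example}

\end{document}
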